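# Silent Failures of Eliminating Bad Local Minima in Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One added exponential neuron removes every suboptimal local minimum of a neural network. Training can still fail because the added parameters diverge, and it has been proposed to detect failure by monitoring their norm. In this paper, we ask whether training can fail silently, with the norm staying bounded. For gradient flow on analytic networks with one output, we prove that the answer is decided by the Polyak–Łojasiewicz (PL) inequality. At suboptimal local minima that satisfy it, silent failure has probability zero, although the saddle points that replace them need not be strict. At every other suboptimal local minimum of a squared loss, under a condition on the inputs alone, some network with exactly the same objective function fails silently from an open set of initial points, with an arbitrarily small norm. Moreover, we prove that stochastic gradient descent with a constant step size $\eta$ can fail silently without any degeneracy. From initial points at which gradient flow sends the added bias to infinity, the bias stops at $\frac14\log(1/\eta)+O(1)$, for every order of the mini-batches.

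## 1 Introduction

A theorem that rules out bad local minima describes an objective function, and a further argument is needed before it describes training. This gap is especially visible in results that remove the bad local minima of an arbitrary network by a small change of the model.

Liang et al. (2018) obtained such a result for binary classification by adding a neuron $a\exp(w^\top x+b)$ to the output and a penalty $\lambda a^2$ to the objective. Kawaguchi and Kaelbling (2020) extended it to general convex losses and multiple outputs, and identified a failure mode. If the original parameter $\theta$ is suboptimal, then the objective has no local minimum in $(a,b,w)$. They inferred that a method following the negative gradient either approaches a global minimum or sends $(a,b,w)$ to infinity. This would replace an event that cannot be observed, being stuck at a poor solution, by one that can. Their experiments accordingly restart training when the norm of the added parameters reaches a threshold.

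However, a trajectory can converge to a point that is not a local minimum. The added neuron turns bad local minima into saddle points whose Hessians may be positive semidefinite, and known theorems on saddle avoidance do not apply to these. In addition, a discrete method need not diverge when gradient flow does. To our knowledge, whether the monitor can miss a failure has not been asked.

In this paper, we determine which bad local minima the monitor is guaranteed to expose under gradient flow: exactly those that satisfy the PL inequality (Theorems 1 and 2). The proofs use criteria for convergence to degenerate saddle points that apply beyond this construction. We then show that mini-batch noise stops the divergence on which the monitor relies, and we compute where it stops (Theorem 3). The theorems of Kawaguchi and Kaelbling are unaffected. Our results concern the conclusion about training that was drawn from them.

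## 2 Detection of failure under gradient flow

Section 2.1 defines silent failure. Section 2.2 treats PL minima, Section 2.3 treats all other minima, and Section 2.4 discusses the assumptions.

### 2.1 Problem description

Let $((x_i,y_i))_{i=1}^m$ be a dataset with $x_i\in\mathbb R^{d_x}$, and let $f(x;\theta)\in\mathbb R$ be the output of a network of any structure. For $\lambda>0$ and $z=(\theta,a,b,w)$, the original and auxiliary objectives are

$$
L(\theta)=\frac1m\sum_{i=1}^m\ell(f(x_i;\theta),y_i),\qquad
\tilde L(z)=\frac1m\sum_{i=1}^m\ell\big(f(x_i;\theta)+ae^{w^\top x_i+b},y_i\big)+\lambda a^2 .
$$

**Assumption 1** *(Analytic network and convex loss).* For each $i$, the functions $f(x_i;\cdot)$ and $\ell(\cdot,y_i)$ are real analytic, and $\ell(\cdot,y_i)$ is convex and nonnegative.

This covers the squared and logistic losses with tanh, sigmoid, softplus or GELU networks. Under it, $\theta$ is a global minimum of $L$ at every local minimum of $\tilde L$ (Kawaguchi and Kaelbling, 2020, Theorem 1).

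Gradient flow is $\dot z=-\nabla\tilde L(z)$. Direct differentiation gives

$$
\partial_b\tilde L=a\,\partial_a\tilde L-2\lambda a^2,\qquad\text{and hence}\qquad \dot I=2\lambda a^2\quad\text{for } I=b-\tfrac12a^2. \tag{1}
$$

In particular, $a=0$ at every stationary point. By Łojasiewicz's theorem, each trajectory either converges or satisfies $\|z(t)\|\to\infty$. We say that it *fails silently at* $\theta^*$ if it converges to a point whose first component $\theta^*$ is not a global minimum of $L$.

A local minimum $\theta^*$ of $L$ is a *PL minimum* if $L(\theta)-L(\theta^*)\le C\|\nabla L(\theta)\|^2$ near $\theta^*$ for some $C$. Examples are minima with a positive definite Hessian and manifolds of minima with positive curvature in all normal directions.

### 2.2 Result for PL minima

Theorem 1 states that PL minima almost never cause a silent failure. Its proof is given in Section 4.

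**Theorem 1.** *Let Assumption 1 hold. Then, for every $\lambda>0$, the following statements hold:*

*(i) The initial points from which gradient flow fails silently at some PL minimum form a set of Lebesgue measure zero.*

*(ii) Suppose that each suboptimal stationary point of $L$ is a PL minimum or has a negative Hessian eigenvalue. Then, from almost every initial point, either $\theta(t)$ converges to a global minimum of $L$ or $\|z(t)\|\to\infty$.*

Statement (ii) applies whenever $L$ is a Morse function. In that case the monitor is justified: almost every failing run with bounded $\theta$ eventually exceeds every threshold.

### 2.3 Result for all other minima

Theorem 2 shows that no weaker property of the local minimum suffices. Its proof is given in Appendix B.

**Assumption 2** *(On the inputs).* The inputs are distinct, and some $\nu\in\mathbb R^m$ satisfies $\sum_i\nu_i=0$, $\sum_i\nu_ix_i=0$ and $\sum_i\nu_ix_ix_i^\top\prec0$.

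**Theorem 2.** *Let Assumptions 1 and 2 hold with the squared loss, and let $\lambda>0$. Let $\theta^*$ be any suboptimal local minimum of $L$ that is not a PL minimum. Then there is an analytic network $\hat f$ on the same parameter space for which the following statements hold:*

*(i) The original objective of $\hat f$ on the same dataset equals $L(\theta)$ for all $\theta$.*

*(ii) For every $T>0$, there is a nonempty open set of initial points from which gradient flow on the auxiliary objective of $\hat f$ fails silently at $\theta^*$, with $|a(t)|+|b(t)|+\|w(t)\|<T$ for all $t\ge0$.*

Thus, under Gaussian initialization, every threshold misses the failure with positive probability. Together, the two theorems give a characterization in the setting of Theorem 2. A suboptimal local minimum of $L$ is almost surely free of silent failure for all analytic networks with objective $L$ if and only if it is a PL minimum.

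### 2.4 Role of the assumptions

Assumption 2 holds for distinct inputs if one of them lies in the interior of the convex hull of the others. Indeed, write $x_1=\sum_{i>1}p_ix_i$ as a convex combination with all $p_i>0$, and take $\nu=(1,-p_2,\dots,-p_m)$. It also holds for generic inputs when $m\ge(d_x+1)(d_x+2)/2$, since the moments of $\nu$ up to degree two can then be prescribed.

Some condition on the inputs is necessary. At a stationary point, $\tilde L_{ww}=0$, so a positive semidefinite Hessian forces $\tilde L_{aw}=0$. Together with $\tilde L_a=0$, this gives $\sum_i\ell_i'e^{w^\top x_i}(1,x_i)=0$, where $\ell_i'$ is the derivative of the $i$-th loss. For affinely independent inputs, all $\ell_i'$ vanish and $\theta$ is a global minimum.

As in Kawaguchi and Kaelbling (2020), a network is any parametric map, and $\hat f$ need not have the architecture of $f$. Example 1 exhibits the same failure in a network with a single neuron.

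## 3 Degenerate saddle points beyond elimination of local minima

In this section, $V$ is any analytic function on an open subset of a Euclidean space, and trajectories are those of $-\nabla V$. "Null" means of measure zero, and "smooth" means $C^j$ for a sufficiently large finite $j$. We use four known results.

**(F1)** Near a stationary point $p$, we have $\|\nabla V\|\gtrsim|V-V(p)|^{\vartheta}$ for some $\vartheta\in(0,1)$. Hence nearby stationary points have the value $V(p)$, and a trajectory near $p$ on which $V>V(p)$ has length $O((V(z(0))-V(p))^{1-\vartheta})$. A trajectory with an accumulation point converges (Łojasiewicz; see Kurdyka et al., 2000, Sections 0 and 1).

**(F2)** For a smooth vector field, consider all equilibria whose linearization has a positive eigenvalue. The initial points that converge to one of them form a null set. This is the standard consequence of the center-stable manifold theorem (Shub, 1987; Lee et al., 2019).

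**(F3)** Let a nonconstant trajectory converge to $q$, and put $r(t)=\|z(t)-q\|$. Then $(z(t)-q)/r(t)$ converges, and $(V(z(t))-V(q))/r(t)^l$ has a finite positive limit for some $l>0$ (Kurdyka et al., 2000, Sections 3, 6 and 7). We call $l$ the *exponent* of the trajectory.

**(F4)** Let $p$ be stationary with $\nabla^2V(p)\succeq0$. There are smooth coordinates $(\xi',u')$ centered at $p$ in which the flow is $\dot u'=X(u')$, $\dot\xi'=-(H+Y(\xi',u'))\xi'$, with $H\succ0$ and $Y(0)=0$. The *center manifold* $M=\{\xi'=0\}$ is tangent to the kernel of $\nabla^2V(p)$ (Shilnikov et al., 1998, Chapter 5).

By (F4), a trajectory near $p$ approaches the trajectory in $M$ with the same $u'$. Thus null sets and open sets of convergent trajectories in $M$ correspond to null sets and open sets in the whole space. Since $M$ is invariant, the flow on $M$ is the gradient flow of $V|_M$ in the induced metric.

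Fix such a point $p$, with $V(p)=0$. Let $(\xi,u)$ be analytic coordinates centered at $p$ such that $V_{\xi\xi}(p)\succ0$ and $\dim\xi=\operatorname{rank}\nabla^2V(p)$. Define the *reduced function* $R(u)=\min_\xi V(\xi,u)$, with the minimum taken over small $\xi$. The following lemmas hold in a sufficiently small neighborhood of $p$, and are proved in Appendix A.

**Lemma 1** *(Reduction).* *The function $R$ is analytic, $\nabla^2R(0)=0$, and $u$ is a coordinate system on $M$. On $M$,*

$$
V=R+\nabla R^\top B\,\nabla R\quad\text{for a smooth matrix } B(u),\qquad \|\nabla V\|\asymp\|\nabla R\| .
$$

*If the coordinates are orthonormal and $\{\xi=0\}$ is the kernel of $\nabla^2V(p)$, then $\dot u=-\nabla R+o(\|\nabla R\|)$ on $M$ as $u\to0$.*

The next two lemmas give conditions for avoidance.

**Lemma 2** *(Exponent above three).* *Suppose that $V$ vanishes on a smooth hypersurface $\Sigma\ni p$ of $M$, and that $\|\nabla V\|\gtrsim\operatorname{dist}(\cdot,\Sigma)^2$ on $M$. Then the convergent trajectories in $M$ with exponent $l>3$ form a null subset of $M$.*

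**Lemma 3** *(Exponent three).* *Let $Z=\{\nabla R=0,\ \nabla^2R=0\}$, and let $P_q$ be the cubic Taylor form of $R$ at $q\in Z$. Suppose that $\nabla^2P_q(e)$ has a negative eigenvalue whenever $P_q(e)>0$. Then the trajectories in $M$ that converge to a point of $Z$ with exponent $l=3$ form a null subset of $M$.*

The last lemma gives a condition for attraction.

**Lemma 4** *(Attracting horn).* *Let the coordinates be as in the last statement of Lemma 1, with $u=(s,\zeta,u_0)$ and $s\in\mathbb R$. Let $k\ge2$, $\epsilon>0$ and $\mathcal H=\{s>0,\ \|\zeta\|\le\epsilon s^{k/2}\}$. Suppose that $R\gtrsim s^{2k}$ and $\|\nabla R\|\lesssim s^{3k/2}$ on $\mathcal H$, and that*

$$
\frac{\zeta^\top R_\zeta}{\|\zeta\|^2}-\frac k2\,\frac{R_s}{s}\gtrsim s^k\qquad\text{when }\|\zeta\|=\epsilon s^{k/2}>0. \tag{2}
$$

*Then every neighborhood of $p$ contains a nonempty open set of points whose trajectories stay in that neighborhood and converge to points of $M$ with $s=0$ and $\zeta=0$.*

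## 4 Application to elimination of local minima

We first restate the PL property. At a local minimum $\theta^*$, choose orthonormal coordinates $\theta-\theta^*=(\xi_1,\tau)$, where $\tau$ ranges over the kernel of $\nabla^2L(\theta^*)$. Put

$$
g(\tau)=\min_{\xi_1}L-L(\theta^*)\ge0. \tag{3}
$$

After shifting $\xi_1$ by its minimizer, we have $L-L(\theta^*)=g(\tau)+\xi_1^\top Q\xi_1$ with $Q$ analytic and positive definite, and $g=O(\|\tau\|^3)$. If $g\equiv0$, the PL inequality holds. Conversely, it implies $g\lesssim\|\nabla g\|^2$, and comparing orders of vanishing gives $g\equiv0$. Thus $\theta^*$ is a PL minimum exactly when $g\equiv0$. This equivalence is known in greater generality (Rebjock and Boumal, 2023).

*Proof of Theorem 1.* By (F2), we need only consider limits $p=(\theta^*,0,b^*,w^*)$ with $\nabla^2\tilde L(p)\succeq0$. Let $\theta^*$ be a suboptimal PL minimum, put $V=\tilde L-L(\theta^*)$, and use the shifted coordinates above.

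Since $V=0$ on $\{\xi_1=0,\ a=0\}$ and the Hessian is positive semidefinite, the directions $(\tau,b,w)$ lie in its kernel. Its rank is therefore $d+1$ or $d$, where $d=\operatorname{rank}\nabla^2L(\theta^*)$. We call $p$ of type 1 or type 2, respectively.

It suffices to show that the trajectories in $M$ that stay near $p$ and converge to a point of the same type form a null subset of $M$. Indeed, (F4) transfers this conclusion to a neighborhood of $p$, countably many such neighborhoods cover the points of each type, and preimages of null sets under the flow are null.

For either type, $R\not\equiv0$. Otherwise $p$ would be a local minimum of $\tilde L$, contradicting Theorem 1 of Kawaguchi and Kaelbling (2020). Since $R$ is analytic, the constant trajectories form a null subset of $M$. By (F1), every other convergent trajectory near $p$ has $V>0$.

*Type 1.* Take $\xi=(\xi_1,a)$ and $u=(\tau,b-b^*,w-w^*)$. Then $R(u)\le V(0,u)=0$. Since $\nabla^2R(0)=0$, for any fixed $N>0$ and all sufficiently small $u$,

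$$
0\ge R(u+N\nabla R(u))\ge R(u)+\tfrac N2\|\nabla R(u)\|^2 .
$$

Taking $N>2\sup\|B\|$ in Lemma 1 gives $V\le0$ on $M$ near $p$. Hence there are no nonconstant convergent trajectories there.

*Type 2.* Take $\xi=\xi_1$ and $u=(a,\tau,b-b^*,w-w^*)$. Then $R=0$ when $a=0$, so $R=aU$ with $U$ analytic. Since $R=O(\|u\|^3)$, we have $U(0)=0$ and $\nabla U(0)=0$. The derivatives of $R$ equal those of $V$ at the minimizer, so (1) gives

$$
R_b=aR_a-2\lambda a^2. \tag{4}
$$

At a nearby point $q$ of type 2, the number $d$ is the same, so the Schur complement $\nabla^2R(q)$ vanishes. Thus $q\in Z$, and a nonconstant trajectory in $M$ that converges to $q$ has exponent $l\ge3$.

Consider $l=3$. For $q\in Z$, the form $P_q$ is divisible by $a$, and the quadratic terms of (4) give $\partial_bP_q=-2\lambda a^2$. Wherever $P_q>0$, we therefore have

$$
\partial_b^2P_q=0,\qquad \partial_a\partial_bP_q=-4\lambda a\ne0 .
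$$

Hence $\nabla^2P_q$ has a negative eigenvalue there, and Lemma 3 applies.

Consider $l>3$. Substituting $\nabla R=U\nabla a+a\nabla U$ in Lemma 1 gives

$$
V|_M=\alpha_0U^2+\alpha_1aU+\alpha_2a^2,
$$

with smooth coefficients satisfying $\alpha_1(0)=1$ and $\alpha_2(0)=0$. By the implicit function theorem, a smooth function $\kappa(u)$ solves $\alpha_0+\alpha_1\kappa+\alpha_2\kappa^2=0$. Thus $V$ vanishes on $\Sigma=\{a=\kappa U\}$, which is a smooth hypersurface because $\kappa U=O(\|u\|^2)$.

By (4), $a^2\lesssim\|\nabla R\|$. Also, $|U|=|R_a-aU_a|\lesssim\|\nabla R\|+|a|$. Therefore

$$
\operatorname{dist}(\cdot,\Sigma)^2\lesssim a^2+U^2\lesssim\|\nabla R\|\asymp\|\nabla V\|,
$$

and Lemma 2 applies. This proves (i).

At any stationary point of $\tilde L$ we have $a=0$, so $\nabla L(\theta)=0$ and $\nabla^2L(\theta)$ is a principal submatrix of $\nabla^2\tilde L$. Statement (ii) now follows from (i), (F1) and (F2). ∎

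## 5 Silent failure of stochastic gradient descent

Under gradient flow, silent failure requires degeneracy. Under mini-batch training it does not.

Put $c=ae^b$ and $q=(\theta,w,c)$. Then $\tilde L=E(q)+\lambda a^2$, where

$$
E(q)=\frac1m\sum_{i=1}^m\ell\big(f(x_i;\theta)+ce^{w^\top x_i},y_i\big).
$$

Split the samples into $n$ fixed mini-batches of equal size, with average losses $E_1,\dots,E_n$. Stochastic gradient descent (SGD) takes the steps $z\leftarrow z-\eta\nabla_z(E_j+\lambda a^2)$ and uses each mini-batch once per epoch. The order may change arbitrarily between epochs, so single-sample random reshuffling is included.

A strict local minimum of $E$ with $c\neq0$ produces the divergent failure mode, because increasing $b$ at fixed $c$ lowers the penalty. Theorem 3 compares the two methods there. Its proof is given in Appendix C.

**Theorem 3.** *Let Assumption 1 hold. Let $q^*=(\theta^*,w^*,c^*)$ be a strict local minimum of $E$ with $c^*\ne0$ and $\sigma^2:=\frac1n\sum_j(\partial_cE_j(q^*))^2>0$. Define*

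$$
b_\eta=\frac14\log\frac{4\lambda (c^*)^2}{\eta\sigma^2}.
$$

*Let $\mathcal B$ be the set of initial points from which gradient flow has $q(t)\to q^*$. Then the following statements hold:*

*(i) The set $\mathcal B$ is nonempty and open, and gradient flow from $\mathcal B$ has $b(t)\to\infty$.*

*(ii) For every $z_0\in\mathcal B$ and $\epsilon>0$, there is $\eta_0>0$ with the following property. For all $\eta\in(0,\eta_0)$ and all orders of the mini-batches, SGD from $z_0$ keeps $(\theta_t,a_t,w_t)$ in a bounded set independent of $\eta$, and has $b_t\le b_\eta+\epsilon$ at every step. For all sufficiently large $t$,*

$$
\|q_t-q^*\|\le\epsilon,\qquad |b_t-b_\eta|\le\epsilon .
$$

Since $E$ is convex in $c$, we have $L(\theta^*)=E(\theta^*,w^*,0)>E(q^*)\ge0$. Hence $\theta^*$ is suboptimal whenever the network can fit the data. For $\eta<\eta_0$, a large threshold $T$ is reached only if $\eta=O(e^{-4T})$, however long training continues.

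## 6 Examples

The examples use the squared loss, and in each of them the network can fit the data exactly.

**Example 1** *(Silent failure of gradient flow).* Let $f(x;\theta)=\sin(\theta^2x)$, with inputs $(1,3,7,9)$ and targets $(1,-1,-1,1)$. Then $L(\sqrt{\pi/2})=0$. The sample means of $y$, $yx$, $yx^2$, $x$ and $x^2$ are $0$, $0$, $6$, $5$ and $35$. Hence $L(\theta)=1+35\theta^4+O(\theta^6)$, and $\theta=0$ is a strict suboptimal local minimum.

At $p=(0,0,b^*,0)$, take $\xi=a$. Minimizing the quadratic in $a$ gives

$$
R=35\theta^4-\beta(5\theta^2-3w^2)^2+O(\|(\theta,w)\|^5),\qquad \beta=\frac{e^{2b}}{\lambda+e^{2b}} .
$$

Take $k=2$, $s=\theta$ and $\zeta=w$. For small $\epsilon$, we have $R\gtrsim\theta^4$ and $\|\nabla R\|\lesssim\theta^3$ on $\mathcal H$. The left side of (2) is $(160\beta-140+O(\epsilon^2)+o(1))\theta^2$. Thus Lemma 4 applies if $\beta>7/8$ at $p$, that is, if $e^{2b^*}>7\lambda$. Silent failure therefore occurs from an open set for every $\lambda>0$. For $\lambda<1/7$, it occurs with all four parameters arbitrarily small at all times.

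**Example 2** *(An avoided non-strict saddle).* Keep these data and let $f(x;\theta)=\sin(\theta x)$. Now $L=1+35\theta^2+O(|\theta|^3)$, so $\theta=0$ is a PL minimum. At $(0,0,b,0)$, the quadratic part of $\tilde L$ is $35\theta^2+10e^ba\theta+(\lambda+e^{2b})a^2\ge0$. These saddle points have no negative curvature, yet Theorem 1 shows that they are almost surely avoided.

**Example 3** *(Silent failure of SGD).* Let $f(x;\theta)=\sin(\theta x)$, with inputs $(0,1,2)$ and targets $(0,1,0)$. Then $L(\pi/2)=0$ and $L(0)=1/3$. Up to third-order terms at $q^*=(0,0,1/3)$,

$$
E=\frac29+\frac13\sum_{i=1}^3\Big(c-\frac13+\big(\theta+\frac w3\big)x_i\Big)^2+\frac2{27}w^2 .
$$

The Hessian is positive definite, so this minimum persists under small changes of the inputs and targets. With mini-batches of size one, $\sigma^2=8/9$ and $b_\eta=\frac14\log(\lambda/(2\eta))$. For scale, $b_\eta$ reaches the threshold $7$ used by Kawaguchi and Kaelbling only at $\eta\approx3.5\times10^{-13}\lambda$. We have not estimated $\eta_0$, and their experiments use AdaGrad, which Theorem 3 does not cover.

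## 7 Related work

Sohl-Dickstein and Kawaguchi (2019) isolated the mechanism by which auxiliary parameters move bad minima to infinity. Liang et al. (2019) constructed coercive objectives without bad local minima for particular over-parameterized networks, and Josz and Li (2023) gave conditions that exclude spurious minima at infinity. These studies concern divergence, whereas this paper concerns failures without it. Our proofs build on two other lines of work.

First, Lee et al. (2019) proved avoidance of strict saddle points. Achour et al. (2025) extended avoidance to non-strict saddle points by a condition on the first nonzero Taylor form. At our non-strict saddle points, that form is a positive semidefinite Hessian, which is nonzero because $\tilde L_{aa}\ge2\lambda$. Their condition therefore fails. Lemma 3 adapts their blow-up argument to families of stationary points in a center manifold. Lemma 2 treats the trajectories that the cubic form does not control, using the asymptotics of Kurdyka et al. (2000).

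Second, gradient noise is known to move parameters along symmetries of the loss and to balance weight decay (Li et al., 2020; Kunin et al., 2021; Ziyin et al., 2024). The formula for $b_\eta$ is an instance of their mechanism, for the symmetry $(a,b)\mapsto(e^{-t}a,b+t)$. Theorem 3 adds the confinement of all parameters, for all time and every order of the mini-batches, from initial points at which gradient flow diverges.

## 8 Conclusion

In this paper, we determined when the elimination of local minima makes failure observable. Under gradient flow, suboptimal PL minima almost never cause a silent failure, and every other suboptimal local minimum can do so under the conditions of Theorem 2. Under SGD with a constant step size, silent failure occurs on an open set of datasets. A bounded norm of the added neuron therefore does not certify global optimality. We have not extended Theorem 1 to several outputs, or Theorem 3 to full-batch or adaptive methods.

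# Appendix

## A Proofs of Lemmas 1–4

### A.1 Proof of Lemma 1

The minimizer $\chi(u)$ is analytic by the implicit function theorem. The matrix $\nabla^2R(0)$ is a Schur complement of $\nabla^2V(p)$, and it vanishes by the assumption on the rank. With $\bar\xi=\xi-\chi(u)$, we have $V=R(u)+\bar\xi^\top Q\bar\xi$, where $Q$ is analytic and $Q(0)\succ0$. In the coordinates $(\bar\xi,u)$,

$$
V_{\bar\xi}=Q_1\bar\xi,\qquad V_u=\nabla R+Q_2\bar\xi,
$$

with $Q_1(0)$ invertible and $Q_2(0)=0$. The kernel of the Hessian is $\{\bar\xi=0\}$, so $M$ is a graph $\bar\xi=\mu(u)$ with $D\mu(0)=0$.

Let $\Gamma$ be the inverse of the metric in these coordinates, written in blocks. The invariance equation $\dot{\bar\xi}=D\mu\,\dot u$ reads

$$
(\Gamma_{11}-D\mu\,\Gamma_{21})Q_1\bar\xi+(\Gamma_{12}-D\mu\,\Gamma_{22})(\nabla R+Q_2\bar\xi)=0 .
$$

The coefficient of $\bar\xi$ is invertible at $0$. Hence $\bar\xi=B_0(u)\nabla R$ on $M$ for a smooth $B_0$, which gives both displayed claims. In the orthonormal case, $D\chi(0)=0$ and $\Gamma(0)$ is the identity. Then $B_0(0)=0$, which gives the last claim. ∎

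### A.2 Proof of Lemma 2

Use Fermi coordinates $(s,v)$ on a small coordinate ball in $M$. Thus $s$ is the signed distance to $\Sigma$, and the metric is $ds^2+dv^\top\gamma(s,v)\,dv$. The flow is $\dot s=-V_s$, $\dot v=-\gamma^{-1}V_v$. Since $V(0,v)=0$, both $V_v$ and $V_{vv}$ are $O(|s|)$. By hypothesis $\|\nabla V\|\gtrsim s^2$, so all stationary points have $s=0$. For $\Lambda>0$, put $\Omega=\{V_{ss}\le-\Lambda|s|\}$.

*Step 1: for every $\Lambda$, a trajectory with $l>3$ eventually stays in $\Omega$.* Suppose that it passes through points $z\notin\Omega$ at arbitrarily late times. At such a point $V>0$, so $s\ne0$. Put $G=\|\nabla V(z)\|$. Expanding $V$ and $V_v$ from $z=(s,v)$ to $(0,v)$ gives

$$
V+\tfrac12s^2V_{ss}=sV_s+O(|s|^3),\qquad sV_{sv}=V_v+O(s^2).
$$

Since $z\notin\Omega$, we have $|V_{ss}|\le V_{ss}+2\Lambda|s|$. Using $s^2\lesssim G$, we obtain

$$
V(z)\lesssim|s|G,\qquad |V_{ss}|+\|V_{sv}\|+\|V_{vv}\|\lesssim G/|s| .
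$$

Third derivatives are bounded and $|s|\lesssim G/|s|$. Hence the second bound holds on the whole ball of radius $|s|$ about $z$. It follows that $\|\nabla V\|\gtrsim G$ on the closed ball of radius $\epsilon|s|$, for a fixed small $\epsilon$.

The trajectory must leave this ball, because its limit is stationary. In doing so, it lowers $V$ by an amount $\gtrsim|s|G\gtrsim V(z)$. Since $V$ stays positive, we also have $V(z)\gtrsim|s|G\gtrsim|s|^3$, and therefore $|s|\lesssim r^{l/3}=o(r)$. Thus $V$ falls by a fixed fraction while $r$ changes by a factor $1+o(1)$. This contradicts the convergence of $V/r^l$ to a positive limit.

*Step 2: for large $\Lambda$, the points whose trajectories stay in $\Omega$ and converge form a null set.* Take two such trajectories $(s,v)$ and $(s',v')$, with difference $\delta=(\delta s,\delta v)$. Put

$$
\bar s=\max(|s|,|s'|),\qquad J=(\delta s)^2-\delta v^\top\gamma(0,v)\,\delta v .
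$$

Let bars on second derivatives denote averages over the segment between the two points. The quantities $\dot v$, $V_v$ and $\gamma(s,v)-\gamma(0,v)$ are $O(\bar s)$. Hence

$$
\dot J=-2\,\delta s\,(\bar V_{ss}\delta s+\bar V_{sv}\delta v)+2\,\delta v^\top(\bar V_{vs}\delta s+\bar V_{vv}\delta v)+O(\bar s\|\delta\|^2)
=-2\bar V_{ss}(\delta s)^2+O(\bar s\|\delta\|^2),
$$

because the mixed terms cancel and $\bar V_{vv}=O(\bar s)$.

If $J>0$, then $\|\delta\|\lesssim|\delta s|\le2\bar s$. The endpoint that attains $\bar s$ lies in $\Omega$, so $\bar V_{ss}\le-\Lambda\bar s+O(\bar s)$. The constants in this step do not depend on $\Lambda$. For large $\Lambda$, therefore, $\dot J\ge0$ whenever $J>0$.

Since $J\le(\delta s)^2\to0$, it follows that $J(0)\le0$. Thus any two of these initial points satisfy $|\delta s|\lesssim\|\delta v\|$. They lie in a Lipschitz graph over $v$, which is null. Step 1 and pulling back by the flow at integer times complete the proof. ∎

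### A.3 Proof of Lemma 3

The analytic set $Z$ is a countable union of analytic submanifolds. It suffices to treat limits in one of them, $Z'$. By Lemma 1, $V|_M$ vanishes with its first two derivatives along $Z'$, and its cubic form at $q$ is $P_q$. Differentiating $\nabla^2R=0$ along $Z'$ shows that $P_q$ is invariant under translation by $T_qZ'$.

Use polar coordinates $(q,\omega,\rho)$ in a tubular neighborhood of $Z'$ in $M$, where $q\in Z'$, $\omega$ is a unit normal and $\rho$ is the distance to $Z'$. The field $-\nabla V$ is $O(\rho^2)$, so $-\nabla V/\rho$ extends smoothly across $\rho=0$ in these coordinates. On $\rho=0$, the extension fixes $q$ and $\rho$, and moves $\omega$ by the negative gradient of $P_q$ on the normal sphere.

Let a trajectory converge to $q\in Z'$ with $l=3$. By (F3), it has a limiting direction $e$ with $P_q(e)>0$. The normal component of $e$ is therefore nonzero, and the lifted trajectory converges to a point $(q,\omega,0)$ with $P_q(\omega)>0$. It cannot reach the invariant set $\{\rho=0\}$ in finite rescaled time, so this limit is an equilibrium. Euler's identity gives

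$$
\nabla P_q(\omega)=3P_q(\omega)\,\omega,\qquad \nabla^2P_q(\omega)\,\omega=6P_q(\omega)\,\omega .
$$

By hypothesis, $\nabla^2P_q(\omega)$ has an eigenvalue $-\mu<0$. A corresponding eigenvector is orthogonal to $\omega$, and also to $T_qZ'$, which lies in the kernel. It is therefore tangent to the normal sphere, and is an eigenvector of the linearized flow with eigenvalue $\mu+3P_q(\omega)>0$. Applying (F2) to the extended field proves the lemma. ∎

### A.4 Proof of Lemma 4

By Lemma 1, $\dot u=-\nabla R+o(s^{3k/2})$ on $\mathcal H$. Since $3k/2-1\ge k$, inequality (2) gives

$$
\frac{d}{dt}\log\frac{\|\zeta\|}{s^{k/2}}<0\qquad\text{when }\|\zeta\|=\epsilon s^{k/2}>0 .
$$

By continuity, the points with $s=0$ and $\zeta=0$ are stationary, so they are not reached in finite time. Thus a trajectory in $M$ cannot leave $\mathcal H$ while it is near $p$.

On $\mathcal H$, we have $V=R+O(s^{3k})\gtrsim s^{2k}>0$. By (F1), a trajectory that starts in $\mathcal H$ sufficiently close to $p$ is as short as we wish. It therefore stays near $p$ and converges to a stationary point. There $V=0$, so $s=0$ and $\zeta=0$. Since $\mathcal H$ has interior points arbitrarily close to $p$, (F4) gives the required open set. ∎

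## B Proof of Theorem 2

The idea is to rotate the vector of residuals. A rotation preserves $L$ but changes the correlation of the residuals with the added neuron.

Give $\mathbb R^m$ the inner product $\langle r,r'\rangle=\frac1m\sum_ir_ir_i'$, with norm $|\cdot|$. Let $r(\theta)=(f(x_i;\theta)-y_i)_i$ and $e(w)=(e^{w^\top x_i})_i$. Then $L=|r|^2$ and $L^*:=L(\theta^*)>0$. Normalize $\nu$ in Assumption 2 so that $|\nu|=1$. That assumption gives

$$
\sqrt{L^*}\,\langle\nu,e(w)\rangle=-w^\top Aw+O(\|w\|^3),\qquad A\succ0 .
$$

Use the orthonormal coordinates $(\xi_1,\tau)$ of (3), without the shift. Since $\theta^*$ is not a PL minimum, $g$ has a nonzero leading form $g_{2k}\ge0$ of even degree $2k\ge4$. Write $\tau=(s,v)$, where the $s$-axis maximizes $g_{2k}$ on the unit sphere, and let $\gamma>0$ be the maximum. Then $g_{2k}$ has no terms linear in $v$. If $\tau$ is one-dimensional, $v$ is absent.

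*Local construction.* For constants $\kappa,N>0$ chosen below, define near $\theta^*$

$$
\psi=\kappa s^k-N\|v\|^2,\qquad \hat r=\sqrt{L-\psi^2}\;\nu+\psi\mathbf 1 .
$$

Since $\nu$ and $\mathbf 1$ are orthonormal, $|\hat r|^2=L$. The auxiliary objective with residual $\hat r$ is

$$
L+2ae^bF+a^2\big(\lambda+e^{2b}|e(w)|^2\big),\qquad F=\langle\hat r,e(w)\rangle .
$$

The function $F$ and its gradient vanish at $(\theta^*,0)$. Hence every point $(\theta^*,0,b,0)$ is stationary. At $p=(\theta^*,0,0,0)$, the Hessian is $\nabla^2L(\theta^*)\oplus2(1+\lambda)\oplus0$. We can therefore take $\xi=(\xi_1,a)$ and $u=(s,\zeta,b)$ with $\zeta=(v,w)$.

Minimizing over $a$ gives $L-\beta F^2$, where $\beta=e^{2b}/(\lambda+e^{2b}|e(w)|^2)$. This expression depends on $\xi_1$ only through $L$, and it is increasing in $L$ near $p$. Thus $R=g-\beta F^2$, with $L=L^*+g$ substituted in $F$.

Give the variables $s$, $\zeta$ and $b$ the weights $1$, $k/2$ and $0$. Put $\beta_0=1/(1+\lambda)$ and

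$$
P(s,\zeta)=g_\circ-\beta_0\big(\kappa s^k-N\|v\|^2-w^\top Aw\big)^2,
$$

where $g_\circ=g_4$ if $k=2$ and $g_\circ=\gamma s^{2k}$ if $k>2$. Every monomial of $R-P$ has weight above $2k$, or has weight $2k$ and contains $b$. As $u\to0$ in $\mathcal H$, the difference $R-P$ is therefore $o(s^{2k})$. Its derivatives in $s$, $\zeta$ and $b$ are $o(s^{2k-1})$, $o(s^{3k/2})$ and $O(s^{2k})$, respectively. It suffices to verify the hypotheses of Lemma 4 for $P$.

For $\delta\in(0,\gamma/2]$, choose $\kappa$ by $\beta_0\kappa^2=\gamma-\delta$. Then

$$
P=\delta s^{2k}+s^k\big(2\beta_0\kappa(N\|v\|^2+w^\top Aw)+v^\top C_gv\big)+P',
$$

where $C_g$ is a fixed matrix, and the monomials of $P'$ have weight $2k$ and degree at least three in $\zeta$. Since $\kappa$ lies in a compact subinterval of $(0,\infty)$, we can fix $N$ so that the quadratic form in parentheses is at least $c_0\|\zeta\|^2$, with $c_0>0$ independent of $\delta$. On $\mathcal H$, uniformly in $\delta$,

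$$
P\ge\delta s^{2k}+(c_0-O(\epsilon))s^k\|\zeta\|^2,\qquad
\zeta^\top P_\zeta\ge(2c_0-O(\epsilon))s^k\|\zeta\|^2,
$$

$$
|P_s|=O(\delta+\epsilon^2)\,s^{2k-1},\qquad \|P_\zeta\|=O(s^{3k/2}).
$$

Because $2k-2\ge k$ and $2k-1\ge3k/2$, all hypotheses of Lemma 4 hold once $\delta$ and $\epsilon$ are small.

*Global construction.* The analytic vectors $r$ and $\hat r$ have the same nonzero norm near $\theta^*$. Completing their normalizations to orthonormal frames by the Gram–Schmidt process gives

$$
\hat r(\theta)=\exp(S(\theta))\,O\,r(\theta),
$$

where $O$ is a constant orthogonal matrix, and $S$ is analytic and skew-symmetric with $S(\theta^*)=0$. Replace $S$ by its Taylor polynomial of degree $2k$. The resulting $\hat r$ is analytic on the whole parameter space, and $|\hat r|^2=L$ everywhere.

This replacement changes $F$ by $O(\|\theta-\theta^*\|^{2k+1})$. Both before and after it, the minimizing $\xi$ vanishes when $(s,\zeta)=0$, and so is $O(\|(s,\zeta)\|)$. Hence $R$ changes only by monomials of weight above $2k$, and Lemma 4 still applies.

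Finally, choose polynomials $\pi_i$ with $\pi_i(x_j)=1$ if $i=j$ and $0$ otherwise, and put

$$
\hat f(x;\theta)=\sum_{i=1}^m\pi_i(x)\big(y_i+\hat r_i(\theta)\big).
$$

Statement (i) holds by construction. The points of $M$ with $s=0$ and $\zeta=0$ are the stationary points $(\theta^*,0,b,0)$, so Lemma 4 gives (ii). ∎

## C Proof of Theorem 3

Subtract a constant from $E$ so that $E(q^*)=0$, and write $v=(\theta,w)$. By (F1) and strictness, there is a closed ball $K$ about $q^*$ on which $c\ne0$, and on which $E>0$ and $\nabla E\ne0$ except at $q^*$. For small $h>0$, the set $K_h=\{q\in K:E(q)\le h\}$ lies in the interior of $K$. It shrinks to $q^*$ as $h\to0$.

*Statement (i).* Gradient flow satisfies $\dot v=-E_v$ and $\dot c=-(e^{2b}+c^2)E_c-2\lambda c$. For $q\in K$ and $b\ge0$, Young's inequality gives

$$
\dot E\le-\tfrac12\|\nabla E\|^2+Ce^{-2b}. \tag{5}
$$

By (1), $b\ge I\ge I(0)$. Hence $q$ cannot leave $K_h$ if $I(0)$ exceeds a sufficiently large number $I_h$.

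Suppose that $q(t)\in K$ for all large $t$. Then $a=ce^{-b}$ is bounded. If $I$ were bounded, then $b$ would be bounded and $|a|$ would be bounded away from zero, contradicting $\dot I=2\lambda a^2$. Thus $I\to\infty$ and $b\to\infty$, and (5) gives $q\to q^*$.

The nonempty open set $\{q\in\operatorname{int}K_h,\ I>I_h\}$ is therefore contained in $\mathcal B$, and every trajectory from $\mathcal B$ enters it. This proves (i).

*Statement (ii).* Assume $\epsilon\le1$. With $G_j=\partial_cE_j(q)$, one step satisfies the exact identities

$$
b^+=b-\eta cG_j,\qquad c^+=(c-\eta e^{2b}G_j-2\eta\lambda c)\,e^{-\eta cG_j},
$$

$$
I^+-I=2\eta\lambda a^2-\tfrac12\eta^2(e^bG_j+2\lambda a)^2. \tag{6}
$$

Consider an epoch that starts with $q\in K_h$ and $0\le b\le b_\eta+1$, and put $\mu=\eta e^{2b}$. Then $\eta\le\mu=O(\sqrt\eta)$. During the epoch, $v$ and $b$ move by $O(\eta)$ and $c$ moves by $O(\mu)$, so $q$ stays in $K$ for small $\eta$. Each mini-batch is used once, and $\mu^2=O(\eta)$. The changes over the epoch are therefore

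$$
\Delta v=-n\eta E_v+O(\eta\mu),\qquad \Delta c=-n\mu E_c+O(\eta),
$$

uniformly in the order. Taylor's formula and $C\eta|E_c|\le\frac n4\mu E_c^2+C'\eta e^{-2b}$ give

$$
\Delta E\le-\tfrac12n\eta\|\nabla E\|^2+C\eta\big(\sqrt\eta+e^{-2b}\big). \tag{7}
$$

Summing (6) and using the definition of $b_\eta$ gives

$$
\Delta I=2n\eta\lambda(c^*)^2e^{-2b}\Big(1+\varepsilon_1-(1+\varepsilon_2)e^{4(b-b_\eta)}\Big), \tag{8}
$$

where $\varepsilon_1,\varepsilon_2=O(\|q-q^*\|+e^{-2b}+\sqrt\eta)$.

Choose $h$ small, then $I_0$ large, and then $\eta$ small, so that $K_h$ lies within $\epsilon/2$ of $q^*$ and $I_0\le b_\eta-1$. By (7) and (8), these choices can be made so that every epoch starting in

$$
\mathcal D=\{q\in K_h,\ I_0\le I\le b_\eta+\epsilon/2\}
$$

has the following properties:

1. At its start, $0\le b-I\le\epsilon/8$. Also, $|\Delta E|\le h/2$ and $|\Delta I|\le\epsilon/8$.
2. If $E\ge h/2$, then $\Delta E<0$.
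3. If $I\ge b_\eta+\epsilon/4$, then $\Delta I<0$.
4. If $I\le b_\eta-\epsilon/4$, then $\Delta I\ge d_\eta$, where $d_\eta>0$ does not depend on the epoch.

Thus an epoch that starts in $\mathcal D$ ends in $\mathcal D$. After finitely many epochs, $|I-b_\eta|\le\epsilon/2$ at the start of every later epoch. The motion within an epoch is $O(\sqrt\eta)$, so all the claimed bounds hold for a run that starts an epoch in $\mathcal D$.

It remains to reach $\mathcal D$. By (i), gradient flow from $z_0$ has $q\in\operatorname{int}K_h$ and $I>I_0$ at a finite time that does not depend on $\eta$. On a fixed compact set, one epoch is an Euler step of size $n\eta$ with error $O(\eta^2)$, uniformly in the order. By the discrete Grönwall inequality, SGD stays within $O(\eta)$ of gradient flow up to that time. Since $b_\eta\to\infty$ as $\eta\to0$, for small $\eta$ it has $b_t\le b_\eta$ throughout this period and then starts an epoch in $\mathcal D$. ∎
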